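# The Static Update Law Is Nearly Optimal among Sign-Symmetric Update Laws of Equal Worst-Case Noise Gain

Claude

*Autonomous unpublished manuscript*

**Abstract:** The update law of an adaptive controller can be made static by deleting its integrator. We determine how much accuracy this costs when robustness is kept fixed. The setting is a single-input error system with matched uncertainty. Accuracy is measured by the scalar error that drives the adaptation, and robustness is required for all regressors of norm at most one. The competitors are all update laws, nonlinear and of any order, that do not react to simultaneous sign changes of regressor and error. They include the gradient laws with $\sigma$-modification, projection, dead zone or feedthrough. At equal gain from measurement noise to control, the static law (with the regressor padded to unit norm) has at most twice the integrated squared error of any such law. This holds separately for each state-independent uncertainty, initial error and horizon, and with an explicit correction for uncertainty with a sufficiently small Lipschitz constant. The factor $2$ is sharp, and for the $\sigma$-modification the sharp factor is $4/3$. Related limits hold for small delays $\tau$. Tolerating time-varying delays forces a residual error proportional to $\tau$ under persistent uncertainty of one sign, and the static law attains this order. For linear update laws of any finite order, tolerating constant delays already bounds the DC gain by a multiple of $1/\tau$.

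## 1. Introduction

Adaptive control counteracts structured uncertainty with weights that are obtained by integrating the product of a regressor and an error. Since pure integration is not robust, many modifications exist, among them the $\sigma$-modification of Ioannou and Kokotović (1984) and the $\epsilon$-modification of Narendra and Annaswamy (1987). Kaufmann and Reger (2024) observed that the integral part of a proportional integral (PI) update law with $\sigma$-modification dies out for one value of the feedthrough. What remains is a static update law, a form of nonlinear damping (Krstić et al., 1995), which performs comparably in their example. This leaves open what the memory of an update law is worth. One would expect it to give high accuracy without the sensitivity to noise and delay that a large static gain brings.

Several results bear on this question. Rohrs et al. (1985) showed that sinusoidal signals expose operators of infinite gain in the classical schemes. The underlying idea, that a regressor shifts the gain of the integrator to other frequencies, is also found in Glover (1977), and we build on it. Riedle and Kokotović (1985) located the stability boundary for slow adaptation, and Tsakalis (1997) gave lower bounds on worst-case bursts. French et al. (2006) obtained robustness margins that depend on the size of the disturbances. French (2002) proved that an adaptive design can outperform a conservatively tuned static one in a quadratic cost, without requiring equal margins. Ortega and Panteley (2014) showed that one particular architecture, $\mathcal L_1$ adaptive control, approaches a linear PI controller. To our knowledge, no earlier result compares a whole class of nonlinear update laws with a static law, instance by instance, at equal robustness.

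We give such a comparison. It rests on a symmetry of the usual update laws: they cannot distinguish a regressor and an error from the same pair multiplied by an arbitrary sign signal. Section 2 defines this class and the robustness requirements, which refer to all regressors of norm at most one. Section 3.1 shows that, at equal noise gain and for state-independent uncertainty, no law in the class has less than half the integrated squared error of the static law. Section 3.2 gives bounds of matching order on the residual error for persistent uncertainty when small time-varying delays must be tolerated. Section 3.3 treats linear update laws under constant delays, and Section 3.4 applies the results to the PI update law. Section 4 shows that the factors $2$ and $4/3$ are sharp and that the symmetry cannot be dropped.

*Notations.* We write $\|\cdot\|$ for the Euclidean and the spectral norm, $\langle v,w\rangle_T=\int_0^T v^\top w\,\mathrm dt$ and $\|v\|_T^2=\langle v,v\rangle_T$. For a stable transfer matrix, $\|F\|_\infty=\sup_\omega\|F(\mathrm j\omega)\|$. Further, $x_+=\max\{x,0\}$ and $\operatorname{sgn}0=1$. All signals are measurable and locally bounded. A *sign signal* takes values in $\{-1,1\}$.

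## 2. System and Assumptions

The error dynamics are

$$\dot e=Ae+B(u+d),\qquad d=W^\top\beta(t,e)+\eta(t),\qquad y=B^\top Pe. \tag{1}$$

Here $A\in\mathbb R^{n\times n}$ is Hurwitz, $0\ne B\in\mathbb R^n$, and the symmetric matrices $P$ and $Q=-(A^\top P+PA)$ are positive definite. The constant weights $W\in\mathbb R^{n_\beta}$ and the signal $\eta$ are unknown. A *regressor* is a function $\beta$ that is measurable in $t$, continuous in $e$, and satisfies $\|\beta\|\le1$. Any other uniform bound can be scaled to one, and the dependence on $t$ accounts for reference signals.

The adaptive control and the measurement available to it are

$$u=-\hat W^\top\beta,\qquad y_{\rm m}(t)=y(t-h(t))+\xi(t), \tag{2}$$

with delay $h\ge0$, noise $\xi$, and $y(t)=y(0)$ for $t<0$. Any baseline feedback is contained in $A$ and is not affected by $h$ or $\xi$.

Let $H(s)=B^\top P(s\mathrm I-A)^{-1}B$ have the impulse response $g$. We write $Hv=g*v$ and $b=B^\top PB$. Along (1),

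$$\tfrac12\tfrac{\mathrm d}{\mathrm dt}e^\top Pe=-\tfrac12e^\top Qe+y(u+d). \tag{3}$$

Hence $\langle v,Hv\rangle_T\ge0$ for all $v$ and $T$. Also, $H(0)=\frac12x^\top Qx>0$ with $x=A^{-1}B$.

**Definition 1.** An *update law* is a causal map $\mathcal F$ from the signals $(\beta,y_{\rm m})$ to the signal $\hat W$. Its initial state is part of the map. It is *sign-symmetric* if

$$\mathcal F(\chi\beta,\chi y_{\rm m})=\mathcal F(\beta,y_{\rm m})\quad\text{for every sign signal }\chi.$$

A *run* is a collection of signals on $[0,\infty)$ that satisfies (1), (2) and $\hat W=\mathcal F(\beta,y_{\rm m})$. It is *nominal* if $h\equiv0$ and $\xi\equiv0$.

Every law that is driven only by $q=\beta y_{\rm m}$, $\beta\beta^\top$ and $|y_{\rm m}|$ is sign-symmetric, whatever its dynamics. This covers:

- the gradient law with fixed or switching $\sigma$-modification or with projection;
- dead zones and the $\epsilon$-modification based on $|y_{\rm m}|$;
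- normalized and least-squares gain matrices;
- higher-order and fractional-order filters of $q$.

In particular, it covers the PI update law

$$\hat W=Kq+z,\qquad\dot z=\Gamma(q-\Sigma\hat W),\qquad z(0)=0, \tag{4}$$

with symmetric $\Gamma,\Sigma>0$ and $K\ge0$. The case $K=0$ is the $\sigma$-modification.

The static update law is $\hat W=K\beta y_{\rm m}$. We apply it with $K=k\mathrm I$, $k>0$, to the regressor padded with the entry $(1-\|\beta\|^2)^{1/2}$, whose true weight is zero. This gives

$$u=-ky_{\rm m}, \tag{5}$$

which we call the *static law with gain $k$*.

**Definition 2.**

1. A law has *noise gain at most $k$* if $\|u\|_T\le k\|\xi\|_T$ holds for all $T$, all regressors, and all runs with $W=0$, $\eta\equiv0$, $h\equiv0$ and $e(0)=0$.
2. A law *tolerates varying delays up to $\tau$* if $e(t)\to0$ for all regressors and all runs in which $W=0$, $0\le h(t)\le\tau$, and $\eta,\xi$ vanish after some finite time.
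3. It *tolerates constant delays up to $\tau$* if the same holds whenever $h$ is constant.

These requirements concern only the plant without structured uncertainty. They must, however, hold for all regressors, as is appropriate when the reference signals are not known in advance.

To compare two closed loops over finite horizons, we use the following.

**Assumption 3.** There is $L\ge0$ such that $|W^\top(\beta(t,x)-\beta(t,x'))|^2\le2L\,(x-x')^\top Q(x-x')$ for all $t,x,x'$.

For state-independent uncertainty, $L=0$.

**Remark 4.** We measure accuracy by $y$. For $e(0)=0$, Lemma 14 in the Appendix shows that $\|e\|_T$ and $\|y\|_T$ are equivalent, with constants that depend only on $(A,B,P)$. In that case, the comparisons of $\|y\|_T$ below carry over to $\|e\|_T$ with a plant-dependent factor.

## 3. Results

### 3.1 Accuracy at Equal Noise Gain

Each nominal run of a sign-symmetric law has a mirror image in which there is no uncertainty and the error is replaced by noise of almost the same size.

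**Lemma 5.** Let $\mathcal F$ be sign-symmetric, let $(\beta,y,u)$ belong to a nominal run, and let $T,\delta>0$. There is a sign signal $\chi$, constant on each interval $[i\delta,(i+1)\delta)$, and a run with regressor $\chi\beta$, $W=0$, $\eta\equiv0$, $h\equiv0$ and $e(0)=0$, whose control is $\chi u$ and whose noise satisfies

$$\|\xi-\chi y\|_T\le\sqrt\delta\,\|g\|_{L_2}\|u\|_T. \tag{6}$$

**Proof.** For any sign signal $\chi$, take the regressor $t\mapsto\chi(t)\beta(t,e(t))$, where $e$ is from the nominal run, and the noise $\xi=\chi y-H(\chi u)$. If the plant is driven from rest by $\chi u$, the measurement is $\chi y$. By sign symmetry, the law returns the weights of the nominal run, so the control is indeed $\chi u$. We thus have a run.

Let $u_i$ be the restriction of $u$ to $[i\delta,(i+1)\delta)\cap[0,T]$. Average $\|H(\chi u)\|_T^2$ over all choices of signs on these finitely many intervals. The mixed terms cancel, and the average equals

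$$\sum_i\|Hu_i\|_T^2\le\|g\|_{L_2}^2\sum_i\|u_i\|_{L_1}^2\le\delta\|g\|_{L_2}^2\|u\|_T^2 .$$

Some choice of signs does not exceed the average. □

**Theorem 6.** Let $\mathcal F$ be sign-symmetric with noise gain at most $k$, and let Assumption 3 hold with $\ell=L/k<1/2$. Let $y_{\rm a}$ belong to a nominal run of $\mathcal F$. Let $y_{\rm s}$ belong to the nominal run of the static law with gain $k$ for the same $\beta$, $W$, $\eta$ and $e(0)$. Then:

(a) The static law also has noise gain at most $k$.

(b) For all $T\ge0$,

$$\|y_{\rm s}\|_T^2\le\frac{2-2\ell}{1-2\ell}\,\|y_{\rm a}\|_T^2. \tag{7}$$

For $L=0$ the factor is $2$, and no smaller universal constant is valid.

(c) If $d$ is a constant, independent of $t$ and $e$, then

$$\liminf_{T\to\infty}\frac{\|y_{\rm a}\|_T}{\sqrt T}\ge\frac{|d|}{k+1/H(0)}=\lim_{t\to\infty}|y_{\rm s}(t)|.$$

**Proof.** (a) For (5) and the runs in Definition 2(1),

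$$\|u\|_T^2/k=-\langle u,Hu+\xi\rangle_T\le\|u\|_T\|\xi\|_T.$$

(b) Let $u_{\rm a}$ be the control in the run of $\mathcal F$. Applying the noise bound to the run from Lemma 5 gives $\|u_{\rm a}\|_T\le k\|y_{\rm a}\|_T+k\sqrt\delta\|g\|_{L_2}\|u_{\rm a}\|_T$. As $\delta\to0$, we obtain

$$\|u_{\rm a}\|_T\le k\|y_{\rm a}\|_T. \tag{8}$$

Now (7) follows from Lemma 13(a) in the Appendix. Sharpness is shown in Section 4.1.

(c) Integration of (1) yields

$$\frac1T\int_0^Ty_{\rm a}\,\mathrm dt=H(0)\Big(d+\frac1T\int_0^Tu_{\rm a}\,\mathrm dt\Big)+\frac{B^\top PA^{-1}(e(T)-e(0))}T .$$

Take a sequence $T\to\infty$ along which $\|y_{\rm a}\|_T/\sqrt T\to\rho<\infty$. If none exists, the inequality is trivial. By (8) and the stability of $A$, $e(T)=O(\sqrt T)$ along this sequence. The Cauchy–Schwarz inequality and (8) then give $|d|\le(k+1/H(0))\rho$. Finally, $A-kBB^\top P$ is Hurwitz by (3), so $y_{\rm s}\to H(0)d/(1+kH(0))$. □

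Inequality (7) holds on each instance, including those with persistent excitation and those for which $\mathcal F$ was tuned. By (c), a sign-symmetric law that removes a nonzero constant uncertainty exactly has no finite noise gain.

**Remark 7.** The proof uses less than Definition 2 demands.

- Only noise with $\|\xi\|_T$ arbitrarily close to $\|y_{\rm a}\|_T$ occurs. For a nonlinear law, $k$ need only bound the amplification near that noise level.
- Arbitrarily fast switching is not essential. One fixed step $\delta\le(2k\|g\|_{L_2})^{-2}$ gives (8) with $2k$ in place of $k$, and Lemma 13(c) applies.
- Suppose that $\beta$ is odd in $e$ and that the controller evaluates it at a noisy state measurement. The measurement $\chi e$ then produces $\chi\beta$ by itself, so the noise bound is needed for this one regressor only.

### 3.2 Residual Error under Time-Varying Delay

The next result assumes no gain bound. Let $c>0$ be the constant from Lemma 14, and set

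$$c_Q=\|Q^{-1/2}A^\top PB\|^2,\qquad k_\tau=\frac1{b\tau+c_Q\tau^2}.$$

For the uncertainty $d(t)$ along a run, define

$$\underline d=\liminf_{t\to\infty}\Big|\frac1\tau\int_{t-\tau}^td(t')\,\mathrm dt'\Big|,\qquad\overline d=\limsup_{t\to\infty}|d(t)|.$$

**Theorem 8.** Let $0<c\tau<1/2$.

(a) If a sign-symmetric law tolerates varying delays up to $\tau$, then each of its nominal runs satisfies

$$\limsup_{t\to\infty}|y(t)|\ge\frac{b\tau\,\underline d}{6+3c\tau}. \tag{9}$$

(b) The static law with gain $k_\tau$ tolerates varying delays up to $\tau$. If $bk_\tau>c$, its nominal runs satisfy

$$\limsup_{t\to\infty}|y(t)|\le\frac{b\,\overline d}{bk_\tau-c}=(1+O(\tau))\,b\tau\,\overline d.$$

**Proof.** We write $\dot y=b(u+d)+\psi$ with $\psi=B^\top PAe$.

(a) Suppose that a nominal run has $\limsup|y|<\varepsilon<b\tau\underline d/(6+3c\tau)$ for some $\varepsilon$. We construct from it a self-sustained oscillation.

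By Lemma 14, there is $t_0$ such that $|y|\le\varepsilon$ and $|\psi|\le c\varepsilon$ on $[t_0,\infty)$. Call a closed interval $J\subset[t_0,\infty)$ of length $\tau$ a *window*. After increasing $t_0$, we have $b|\int_Jd\,\mathrm dt|\ge(6+3c\tau)\varepsilon$ on all windows. Integration of $\dot y$ over $J$ gives

$$b\int_J|u|\,\mathrm dt\ge(4+2c\tau)\varepsilon. \tag{10}$$

Let $\tilde e=0$ on $[0,t_0]$ and $\dot{\tilde e}=A\tilde e+B\varrho|u|$ afterwards, with $\tilde y=B^\top P\tilde e$. The relay $\varrho\in\{-1,1\}$ starts at $1$ and switches whenever $\varrho\tilde y$ reaches $\varepsilon$. The switching times do not accumulate, because $\dot{\tilde y}$ is bounded on bounded intervals. As long as $|\tilde y|\le2\varepsilon$, Lemma 14 and (10) yield

$$\varrho\dot{\tilde y}\ge b|u|-2c\varepsilon,\qquad\int_J\varrho\dot{\tilde y}\,\mathrm dt\ge4\varepsilon\quad\text{on each window}. \tag{11}$$

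In each phase of constant $\varrho$, the quantity $\varrho\tilde y$ starts at $-\varepsilon$ or $0$ and does not exceed $\varepsilon$. By (11), the phase lasts less than $\tau$, and during it $\varrho\tilde y\ge-\varepsilon-2c\tau\varepsilon>-2\varepsilon$. So $|\tilde y|$ cannot reach $2\varepsilon$ for a first time, and (11) holds for all $t\ge t_0$.

Next, we show that $\tilde y$ takes all values in $[-\varepsilon,\varepsilon]$ on each window $J$. This is clear if $J$ contains at least two switching times. If it contained none, the integral in (11) would be less than $3\varepsilon$. Suppose it contains exactly one, say with $\tilde y=\varepsilon$. The integral then equals $2\varepsilon-\tilde y(\min J)-\tilde y(\max J)$, so $\tilde y\le-\varepsilon$ at one endpoint. The claim follows by continuity.

Set $\chi=1$ before $t_0$ and $\chi=\varrho\operatorname{sgn}u$ afterwards, so that $\chi u=\varrho|u|$ for $t\ge t_0$. For $t\ge t_0+\tau$, let $h(t)$ be the smallest number in $[0,\tau]$ with

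$$\tilde y(t-h(t))=\chi(t)y(t).$$

It exists since $|y(t)|\le\varepsilon$. It is measurable, because $h(t)\le r$ holds exactly when $\chi(t)y(t)$ lies between the minimum and the maximum of $\tilde y$ on $[t-r,t]$.

For $t<t_0+\tau$, set $h=0$ and $\xi=\chi y-\tilde y$. For $t<t_0$, set $\eta=-u$. Let $\xi$ and $\eta$ vanish otherwise, and take $W=0$ and the regressor $\chi\beta$. The law receives $(\chi\beta,\chi y)$ and therefore produces the control $\chi u$. Thus $\tilde e$ belongs to a run as in Definition 2(2). It does not converge to zero, a contradiction.

(b) Let $\rho=(e^\top Qe)^{1/2}$, so that $|\psi|\le\sqrt{c_Q}\,\rho$. Consider a run as in Definition 2(2), and choose $t_1\ge\tau$ such that $\eta$ and $\xi$ vanish from $t_1-\tau$ on. For $t\ge t_1$, (3) and $y_{\rm m}=-u/k_\tau$ give

$$\begin{aligned}\tfrac12\tfrac{\mathrm d}{\mathrm dt}e^\top Pe&\le-\frac{\rho^2}2-\frac{u^2}{k_\tau}+|u|\int_{t-\tau}^t\big(b|u|+\sqrt{c_Q}\,\rho\big)\mathrm dt'\\&\le-\frac{\rho^2}2-\frac{b\tau}2u^2+\int_{t-\tau}^t\Big(\frac b2u^2+\frac{\rho^2}{4\tau}\Big)\mathrm dt',\end{aligned}$$

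where the second line uses Young's inequality. Integration shows that $\frac12e(T)^\top Pe(T)+\frac14\int_{t_1}^T\rho^2\,\mathrm dt$ is bounded in $T$. Hence $e$ is bounded and square integrable, $\dot e$ is bounded, and $e\to0$. This is the usual small-gain argument for varying delays, compare Kao and Lincoln (2004).

In a nominal run with $\overline d<\infty$, the error is bounded and $\dot y=-bk_\tau y+bd+\psi$. Lemma 14 gives $bk_\tau\limsup|y|\le b\overline d+c\limsup|y|$. □

Suppose that the uncertainty stays in an interval $[d_1,d_2]$ with $d_1>0$. Then the residual error of the static law exceeds that of any equally tolerant sign-symmetric law by at most the factor $(6+O(\tau))d_2/d_1$. Moreover, a sign-symmetric law with zero residual error in even one nominal run of this kind tolerates varying delays up to no $\tau>0$.

### 3.3 Linear Update Laws and Constant Delay

For linear laws, constant delays and smooth regressors are enough to limit the gain. Consider

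$$\dot z=A_Fz+B_Fq,\qquad\hat W=C_Fz+D_Fq,\qquad z(0)=0,\qquad q=\beta y_{\rm m}, \tag{12}$$

of any finite order, with transfer matrix $F$. We assume that $A_F$ has no eigenvalue in the open right half-plane. Integrators are allowed, and $F$ need not be passive. Let $a=\|P^{1/2}AP^{-1/2}\|$.

**Theorem 9.** Let $0<a\tau\le0.1$, let $p\in\mathbb R^{n_\beta}$ be a unit vector, and set $f=p^\top Fp$.

(a) If (12) tolerates constant delays up to $\tau$, then $\limsup_{\lambda\searrow0}f(\lambda)\le21/(b\tau)$.

(b) If $A_F$ is Hurwitz and (12) tolerates varying delays up to $\tau$, then $f(0)\le2.01/(b\tau)$.

**Proof.** (a) Let $\omega_0=\pi/\tau$. From $sH(s)=b+B^\top PA(s\mathrm I-A)^{-1}B$ we get

$$\Big|\frac{sH(s)}b-1\Big|\le\frac a{|s|-a}\le\frac1{30}\qquad\text{for }|s|\ge\omega_0. \tag{13}$$

We use the regressors $\sqrt\theta\,p$ and $\sqrt\theta\,p\cos\omega_0t$ with $0<\theta\le1$, and look for exponentially growing solutions of the unforced loop on $\mathbb R$. In these solutions, $z$ is a sum of terms $(s\mathrm I-A_F)^{-1}B_Fp\,\mathrm e^{st}$ with scalar coefficients, so it lies in the controllable subspace of $(A_F,B_Fp)$.

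Any such solution contradicts the hypothesis. Indeed, the regressor is a nonzero multiple of $p$ on $[0,\tau/4]$, so noise on $[0,\tau]$ can steer $z$ from zero to the required value $z(\tau)$. Meanwhile, a suitable $\eta$ keeps $e$ on the growing solution. From time $\tau$ on, neither input is needed.

*Step 1: constant regressor.* We claim that

$$|f(s)H(s)|<\mathrm e^{\lambda\tau}\qquad\text{for }\operatorname{Re}s=\lambda>0,\ \operatorname{Im}s\ge2\omega_0. \tag{14}$$

Suppose not. The phase of $\mathrm e^{-sh}$ makes a full turn as $h$ traverses $[0,\tau]$, so some $h$ makes $f(s)H(s)\mathrm e^{-sh}$ real and at most $-1$. Then $1+\theta f(s)H(s)\mathrm e^{-sh}=0$ for some $\theta\in(0,1]$. The regressor $\sqrt\theta\,p$ admits the growing solution $y=\operatorname{Re}\mathrm e^{st}$, which proves (14).

*Step 2: sinusoidal regressor.* Fix a small $\lambda>0$ and put $s_i=\lambda+\mathrm j\,i\omega_0$ for $i\in\mathbb Z$. By (13), $\arg H(s_1)\in(-\pi,0)$. Choose $h\in[0,\tau]$ such that $H(s_1)\mathrm e^{-s_1h}$ is real and negative. For $\beta=\sqrt\theta\,p\cos\omega_0t$, we seek a solution with

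$$y_{\rm m}=\sum_{i\text{ odd}}x_i\mathrm e^{s_it},\qquad p^\top\hat W=\sum_{i\text{ even}}x_i\mathrm e^{s_it},\qquad x_{-i}=\overline{x_i},\quad x_0=1.$$

The loop equations become

$$x_i=\alpha_i(x_{i-1}+x_{i+1}),\qquad\alpha_i=\frac{\sqrt\theta}2\begin{cases}f(s_i),&i\text{ even},\\-H(s_i)\mathrm e^{-s_ih},&i\text{ odd}.\end{cases} \tag{15}$$

For $i\ge1$, the pair $\{i,i+1\}$ consists of an even index $i'\ge2$ and an odd index $i''$, and $|s_{i'}|\le2|s_{i''}|$. By (13) and (14),

$$|\alpha_i\alpha_{i+1}|\le\frac\theta4\,\mathrm e^{\lambda\tau}\frac{|H(s_{i''})|}{|H(s_{i'})|}\le\frac\theta{4\theta_0},\qquad\theta_0=\frac{29}{62}\,\mathrm e^{-\lambda\tau}.$$

For $\theta<\theta_0$, Lemma 15 provides numbers $r_i=1/(1-\alpha_i\alpha_{i+1}r_{i+1})$. Then $x_i=\alpha_ir_ix_{i-1}$ solves (15) for $i\ge1$, and by conjugation for $i\le-1$. Since $f$ is proper and $H$ is strictly proper, $\alpha_i\alpha_{i+1}\to0$. So the $x_i$ decay faster than any geometric sequence, and all series may be differentiated termwise.

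The remaining equation, for $i=0$, is

$$1=\tfrac\theta2\,f(\lambda)\,|H(s_1)|\,\mathrm e^{-\lambda h}\operatorname{Re}r_1 .$$

If it held for some $\theta\in(0,\theta_0)$, we would have a growing solution, as $x_1\ne0$. The right-hand side is continuous in $\theta$ and vanishes at $\theta=0$, so it stays below one. With $\operatorname{Re}r_1\ge2/3$, this gives $f(\lambda)\le3\mathrm e^{\lambda\tau}/(\theta_0|H(s_1)|)$. By (13), the limit of this bound as $\lambda\searrow0$ is at most

$$3\cdot\frac{62}{29}\cdot\frac{30\pi}{29\,b\tau}<\frac{21}{b\tau}.$$

(b) Let $\chi=(-1)^i$ on $[i\tau,(i+1)\tau)$, and feed the law with $\beta=\chi p$ and $y_{\rm m}=\chi$. Then $q=p$ and $u=-\chi\,(f(0)+o(1))$. The response $y=Hu$ converges to a function $y_\infty$ with

$$y_\infty(t+\tau)=-y_\infty(t),\qquad y_\infty(0)=\mu f(0),\qquad\mu=B^\top PA^{-1}\tanh(A\tau/2)B.$$

The power series of $\tanh$ is majorized by that of $\tan$. Therefore $\mu\ge\frac{b\tau}2\big(2-\frac{\tan0.05}{0.05}\big)>b\tau/2.01$.

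Suppose that $\mu f(0)>1$. For large $t\in[i\tau,(i+1)\tau)$, the function $\chi(t)y(\cdot)$ exceeds one at $i\tau$, and it is below one at $t$ or at $t-\tau$. As in Theorem 8, a measurable delay $h(t)\in[0,\tau]$ then produces $y(t-h(t))=\chi(t)$. Noise supplies this measurement at earlier times. The oscillation persists, a contradiction. □

If tolerance is required only for regressors with $\|\dot\beta\|\le\Omega$, restricting $\theta$ in Step 2 multiplies the bound in (a) by at most $\max\{1,(\pi/(\Omega\tau))^2\}$. A rate limit on the regressor therefore does not rescue pure integration.

**Corollary 10.** Let $0<a\tau\le0.1$, and let Assumption 3 hold with $\ell=L/k_\tau<1$. Suppose that $A_F$ is Hurwitz, $F(0)$ is symmetric and positive definite, and $\|F\|_\infty\le m\|F(0)\|$. Suppose further that (12) tolerates constant delays up to $\tau$, and set $C=21$. If it tolerates varying delays up to $\tau$, one may take $C=2.01$. Then the static law with gain $k_\tau$ tolerates the same delays, and nominal runs with the same $\beta,W,\eta,e(0)$ satisfy

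$$\|y_{\rm s}\|_T^2\le\Big(1+\Big(\frac{M+\ell}{1-\ell}\Big)^2\Big)\|y_{\rm a}\|_T^2,\qquad M=mC\Big(1+\frac{c_Q\tau}b\Big),$$

for all $T$. The factor tends to $1+m^2C^2$ as $\tau\to0$.

**Proof.** Theorem 9 gives $\|F(0)\|\le C/(b\tau)$. Since $\|\beta\|\le1$, we have $\|u_{\rm a}\|_T\le\|F\|_\infty\|y_{\rm a}\|_T\le Mk_\tau\|y_{\rm a}\|_T$. Apply Lemma 13(c). The proof of tolerance in Theorem 8(b) is valid for every $\tau>0$. □

### 3.4 Proportional Integral Update Law

**Corollary 11.** Consider (4) with any $\Gamma>0$.

(a) For $K=0$, the smallest valid noise gain is $k=\|\Sigma^{-1}\|$. If Assumption 3 holds with $\ell=L/k<3/4$, the static law with this gain satisfies

$$\|y_{\rm s}\|_T^2\le\frac{4-4\ell}{3-4\ell}\|y_{\rm a}\|_T^2$$

for all $T$ and all nominal runs with the same $\beta,W,\eta,e(0)$. For $L=0$, the factor $4/3$ is sharp.

(b) The conditions on $A_F$ and $F$ in Corollary 10 hold with $m=1$ for $K=0$. They hold with $m=4$ on the whole range $0\le K<4\Sigma^{-1}$ of Kaufmann and Reger (2024).

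**Proof.** From (4),

$$\langle\hat W-Kq,\,q-\Sigma\hat W\rangle_T=\tfrac12z(T)^\top\Gamma^{-1}z(T)\ge0. \tag{16}$$

(a) For $K=0$, this gives $-\langle y_{\rm m},u\rangle_T\ge\langle\hat W,\Sigma\hat W\rangle_T\ge\|u\|_T^2/k$. The noise bound follows as in Theorem 6(a), and the comparison follows from Lemma 13(b).

Now let $\beta$ be a constant unit eigenvector of $\Sigma^{-1}$ for the eigenvalue $k$, and let $d\ne0$ be constant. The loop is linear and exponentially stable, with Lyapunov function $e^\top Pe+\hat W^\top\Gamma^{-1}\hat W$ for $d=0$. Its equilibrium has $u=-ky\ne0$. By (8), no smaller noise gain is valid. Sharpness of $4/3$ is shown in Section 4.2.

(b) Here $A_F=-\Gamma\Sigma$ is Hurwitz and $F(0)=\Sigma^{-1}$. Put $w=\Sigma^{1/2}\hat W$, $v=\Sigma^{-1/2}q$ and $N=\Sigma^{1/2}K\Sigma^{1/2}$. Completing the square in (16) gives

$$\|w-\tfrac12(\mathrm I+N)v\|_T\le\tfrac12\|(\mathrm I-N)v\|_T.$$

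Hence $\|w\|_T\le\|v\|_T$ for $N=0$, and $\|w\|_T\le(\frac52+\frac32)\|v\|_T$ for $0\le N<4\mathrm I$. □

Lowering the adaptation rate $\Gamma$ thus leaves the worst-case noise gain of the $\sigma$-modification unchanged.

**Remark 12.** For $K=0$ and a regressor that depends on time only, the padding can be omitted. Let $\kappa(t)=\beta^\top\Sigma^{-1}\beta$, and let $y_{\rm s}$ belong to $\hat W=\Sigma^{-1}\beta y$. Then

$$\int_0^T\kappa y_{\rm s}^2\,\mathrm dt\le\frac43\int_0^T\kappa y_{\rm a}^2\,\mathrm dt.$$

Indeed, $u_{\rm a}^2\le\kappa\,\hat W^\top\Sigma\hat W$ in the adaptive run. Together with (16), this lets the proof of Lemma 13(b) go through with the inner product weighted by $\kappa$. One replaces $u_{\rm a}/k$ by $u_{\rm a}/\kappa$, taken as zero where $\kappa=0$.

## 4. Illustrative Examples

### 4.1 Sharpness of the Factor 2

Let $A=-1$, $B=P=1$ and $n_\beta=1$. Consider the sign-symmetric law

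$$\hat W(t)=\min\Big\{1,\ k\Big(\int_{(t-1)_+}^t(|y_{\rm m}|-1)_+^2\,\mathrm dt'\Big)^{1/2}\Big\}.$$

In the runs of Definition 2(1), $|u|\le1$ implies $|y|\le1$, and hence $(|y_{\rm m}|-1)_+\le|\xi|$. So the noise gain is at most $k$.

Take $\beta\equiv1$ and $W=0$. Let $y_{\rm a}$ be smooth and $1$-periodic with mean square $k^{-2}$, vanishing outside a fraction $\varepsilon$ of each period. Let $u_{\rm a}$ be the control that the law produces from it. With $\eta=\dot y_{\rm a}+y_{\rm a}-u_{\rm a}$ and $e(0)=y_{\rm a}(0)$, this is a nominal run. For $t\ge1$, $u_{\rm a}$ is a constant in $[-1,-1+k\sqrt\varepsilon]$.

The difference $x=y_{\rm s}-y_{\rm a}$ obeys $\dot x=-(1+k)x-ky_{\rm a}-u_{\rm a}$, and $\int_0^1|y_{\rm a}|\,\mathrm dt\le\sqrt\varepsilon/k$. As $\varepsilon\to0$, the periodic steady state of $x$ tends uniformly to $1/(1+k)$, and the mean of $xy_{\rm a}$ tends to zero. Therefore

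$$\lim_{\varepsilon\to0}\lim_{T\to\infty}\frac{\|y_{\rm s}\|_T^2}{\|y_{\rm a}\|_T^2}=1+\frac{k^2}{(1+k)^2},$$

which tends to $2$ as $k\to\infty$.

### 4.2 Sharpness of the Factor 4/3

Consider the second order plant

$$A=\begin{pmatrix}-\varepsilon&\omega_1\\-\omega_1&-\varepsilon\end{pmatrix},\qquad B=\begin{pmatrix}0\\1\end{pmatrix},\qquad P=\mathrm I,\qquad\omega_1^2=1+\sqrt2,$$

with $\beta\equiv1$ and $d=\sin t$. Use (4) with $K=0$, $\Sigma=1$ and $\Gamma=\sqrt2$, so that $k=1$ and $F(\mathrm j)=(2-\mathrm j\sqrt2)/3$. Both loops are linear and stable. As $\varepsilon\to0$, we have $1/H(\mathrm j)\to-\mathrm j\sqrt2$, and the ratio of the steady-state mean squares is

$$\frac{|1/H(\mathrm j)+F(\mathrm j)|^2}{|1/H(\mathrm j)+1|^2}\to\frac43.$$

### 4.3 An Update Law without Sign Symmetry

Return to the plant of Section 4.1 and let $k\ge1$. Following the parallel feedforward idea of Bar-Kana (1987), set

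$$\dot{\hat W}=\Gamma\beta\,(y_{\rm m}+\zeta),\qquad\zeta=\frac1k\,\frac s{s+1}\,u,$$

with zero initial states. Since $H+\frac1k\frac s{s+1}=\frac1k+(1-\frac1k)H$, the runs of Definition 2(1) satisfy

$$0\le\tfrac12\hat W(T)^2/\Gamma\le-\langle u,\xi\rangle_T-\|u\|_T^2/k.$$

So the noise gain is at most $k$ for all regressors.

For $\beta\equiv1$ and constant $d\ne0$, the characteristic polynomial $s(s+1)+\Gamma(1+s/k)$ is Hurwitz and $y_{\rm a}\to0$ exponentially. Thus $\|y_{\rm s}\|_T/\|y_{\rm a}\|_T\to\infty$, and Theorem 6 fails without sign symmetry. The symmetry is broken here because $u$ is filtered before it is multiplied by the regressor.

## 5. Conclusion

When robustness is required for all bounded regressors, memory in a sign-symmetric update law is worth little. At equal noise gain and for state-independent uncertainty, it saves at most one half of the integrated squared error of the static law, and at most one quarter for the $\sigma$-modification. For constant uncertainty it saves nothing in the steady state. At equal tolerance of small varying delays, it improves the residual error for constant uncertainty by at most the factor $6+O(\tau)$. For linear laws, constant delays already limit the DC gain.

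A larger improvement requires either prior knowledge about the regressor or a law that breaks the symmetry. The constants in the delay results are not claimed to be sharp, and nonlinear laws under constant delays are not covered.

## Appendix

**Lemma 13.** Let Assumption 3 hold with $\ell=L/k<1$. Let $(y_{\rm a},u_{\rm a})$ belong to any solution of (1). Let $y_{\rm s}$ belong to the solution with $u=-ky$ and the same $\beta,W,\eta,e(0)$. Fix $T$.

(a) If $\|u_{\rm a}\|_T\le k\|y_{\rm a}\|_T$ and $\ell<\frac12$, then $\|y_{\rm s}\|_T^2\le\frac{2-2\ell}{1-2\ell}\|y_{\rm a}\|_T^2$.

(b) If $\|u_{\rm a}\|_T^2\le-k\langle y_{\rm a},u_{\rm a}\rangle_T$ and $\ell<\frac34$, then $\|y_{\rm s}\|_T^2\le\frac{4-4\ell}{3-4\ell}\|y_{\rm a}\|_T^2$.

(c) If $\|u_{\rm a}\|_T\le Mk\|y_{\rm a}\|_T$, then $\|y_{\rm s}\|_T^2\le\big(1+(\frac{M+\ell}{1-\ell})^2\big)\|y_{\rm a}\|_T^2$.

**Proof.** We drop the index $T$ and write $\Delta$ for the static solution minus the other one. Assumption 3 and Young's inequality give $\Delta y\,\Delta d\le L(\Delta y)^2+\frac12\Delta e^\top Q\Delta e$. Applying (3) to the difference, which starts at zero, yields

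$$\langle\Delta y,\Delta u\rangle+L\|\Delta y\|^2\ge0.$$

Insert $\Delta u=-k\Delta y-ky_{\rm a}-u_{\rm a}$ and put $D=(y_{\rm a}+u_{\rm a}/k)/(2-2\ell)$. We get $\|\Delta y\|^2+2\langle\Delta y,D\rangle\le0$, that is, $\|\Delta y+D\|\le\|D\|$. Hence

$$\|y_{\rm s}\|\le\|y_{\rm a}-D\|+\|D\|. \tag{17}$$

The hypotheses on $u_{\rm a}$ in (a) and (b) are equivalent to $2\langle y_{\rm a},D\rangle\ge(1+\vartheta)\|D\|^2$, with $\vartheta=1-2\ell$ and $\vartheta=3-4\ell$, respectively. So $\|y_{\rm a}-D\|^2+\vartheta\|D\|^2\le\|y_{\rm a}\|^2$. The Cauchy–Schwarz inequality in (17) then gives $\|y_{\rm s}\|^2\le(1+1/\vartheta)\|y_{\rm a}\|^2$, which proves (a) and (b).

For (c), (17) and the parallelogram law give $\|y_{\rm s}\|^2\le\|y_{\rm a}\|^2+\|y_{\rm a}-2D\|^2$, where $y_{\rm a}-2D=-(\ell y_{\rm a}+u_{\rm a}/k)/(1-\ell)$. □

**Lemma 14.** There are $c,c'>0$, depending only on $(A,B,P)$, such that every solution of $\dot e=Ae+Bv$, with $y=B^\top Pe$ and $\psi=B^\top PAe$, satisfies:

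1. $\limsup_{t\to\infty}|\psi|\le c\limsup_{t\to\infty}|y|$.
2. If $e(t_0)=0$, then $|\psi(t)|\le c\max_{[t_0,t]}|y|$ for all $t\ge t_0$.
3. If $e(0)=0$, then $\|e\|_T\le c'\|y\|_T$ for all $T$.

**Proof.** Let $\Pi=\mathrm I-BB^\top P/b$ and $x=\Pi e$. Then $e=x+By/b$. Since $\Pi B=0$, we have $\dot x=\Pi Ax+\Pi ABy/b$. The state $x$ lies in $\ker B^\top P$, where $x^\top P\Pi Ax=-\frac12x^\top Qx$. So $e$ and $\psi$ are outputs of an exponentially stable linear system with input $y$. Take for $c$ and $c'$ positive upper bounds on the corresponding $L_\infty$ and $L_2$ gains. □

The last lemma is the classical Worpitzky argument for continued fractions.

**Lemma 15.** Let $\gamma_i\in\mathbb C$ with $|\gamma_i|\le1/(4\theta_0)$ for $i\ge1$. For $0\le\theta<\theta_0$, there are numbers $r_i$, continuous in $\theta$, with $r_i=1/(1-\theta\gamma_ir_{i+1})$, $|r_i|\le2$ and $\operatorname{Re}r_i\ge2/3$.

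**Proof.** On the ball of radius $2$ in $\ell^\infty$, we have $|\theta\gamma_ir_{i+1}|\le1/2$. So the right-hand side maps this ball into itself, with Lipschitz constant at most $\theta/\theta_0<1$. The fixed point of this contraction depends continuously on $\theta$. Finally, $w\mapsto1/(1-w)$ maps the disc $|w|\le1/2$ onto the disc with diameter $[2/3,2]$. □
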